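# Undoing the Nadaraya–Watson re-scaling: a sharp load threshold for linear smoothers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given exponentially many samples on the sphere, Nadaraya–Watson (NW) smoothing with a radial basis function kernel shrinks the argument of the link function of a single-index target. We ask how many samples a smoother that is linear in the labels needs in order to remove this distortion for all links at once. For $n=e^{\alpha d}$ uniform inputs and a test point of fixed overlap $0<\rho<1$ with the hidden direction, we prove that there is a sharp threshold $\alpha_L(\rho)$, given in closed form by complete elliptic integrals. Below it, every linear smoother, including kernel ridge regression, fails on some fixed smooth link, even without label noise. Above it, the NW estimator with a signed, randomized kernel converges in probability to the target for all Lipschitz links and all overlaps up to $\rho$. Non-negative kernels fail at every load, while for noiseless labels nonlinear predictors succeed at a strictly smaller load.

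## I. Introduction

Suppose that a function $f$ has been observed at points $x_1,\dots,x_n$ in dimension $d$, and that its value is wanted at a further point $x$. The Nadaraya–Watson (NW) estimator with kernel $k$ returns

$$
\hat f(x)=\frac{\sum_{\mu}k(x,x_\mu)f(x_\mu)}{\sum_{\mu}k(x,x_\mu)}. \tag{1}
$$

Zavatone-Veth and Pehlevan [1] studied (1) for $n=e^{\alpha d}$ spherical inputs, a radial basis function kernel, and a target that is a link function $g$ of the overlap $\rho$ between $x$ and a hidden direction. They mapped the problem to a random energy model, as has also been done for associative memories [2] and density estimation [3], and derived the asymptotic

$$
\hat f(x)\sim g(r_*\rho),\qquad r_*\le\sqrt{1-e^{-2\alpha}}. \tag{2}
$$

They observed that for a homogeneous link of known degree the bias can be divided out. Following Belkin, Rakhlin and Tsybakov [4], they also contrasted this direct smoother with kernel ridge regression (KRR), which inverts the kernel matrix.

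Can a better kernel undo the re-scaling in (2) for every link at once, and does matrix inversion help? Signed kernels are the classical remedy for bias in fixed dimension [5]. In high dimensions, the error of KRR is understood precisely when $n$ is polynomial in $d$ [6,7]. Ayme and Loureiro [8] bound the risk of general linear rules, including in the noiseless case. Wang [9] bounds the risk of label-independent feature spans when the hidden index has fixed overlap with a known direction. These high-dimensional results concern the error averaged over test inputs. To our knowledge, no threshold is known for the pointwise problem behind (2).

In this note we find the exact load $\alpha$ at which linear smoothers can undo the re-scaling, and show that a direct smoother of the form (1) attains it. The lower bound uses the convex duality familiar from linear estimation [10,11]. Both bounds rest on an extremal problem for entire functions of Beurling–Malliavin type [12], which we treat by the methods of weighted potential theory [13]. The cancellations in our kernel resemble the "supershifts" studied in connection with superoscillations [14]. The proofs do not use (2).

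## II. Load thresholds for spherical data

We re-scale the model of [1] to the unit sphere $\mathbb S^{d-1}$. The test point $x$ is fixed, the $n=\lceil e^{\alpha d}\rceil$ inputs are independent and uniform, and the target is $f(\cdot)=g(\langle w,\cdot\rangle)$ for an unknown unit vector $w$. A *linear smoother* is a predictor

$$
\hat f(x)=\sum_{\mu=1}^n h_\mu f(x_\mu) \tag{3}
$$

whose real weights may depend on $x$, on all the inputs, and on independent randomness, but not on $w$ or $g$. This covers (1), as well as KRR with any kernel and ridge chosen without the labels.

Let $\mathcal G$ be the set of 1-Lipschitz links $g:[-1,1]\to[-1,1]$. A sequence of predictors *succeeds up to overlap $\rho$* if, for every $\epsilon>0$,

$$
\sup_{g\in\mathcal G}\ \sup_{|\langle w,x\rangle|\le\rho}\ \mathbb P\big(|\hat f(x)-f(x)|>\epsilon\big)\to0\qquad(d\to\infty). \tag{4}
$$

Let $K,E$ be the complete elliptic integrals of modulus $\kappa$, and $K',E'$ those of modulus $\sqrt{1-\kappa^2}$. Each $\rho\in(0,1)$ determines a unique $\kappa\in(0,1)$, and then a number $\omega=\omega(\rho)$, through

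$$
\rho=\frac{K-E}{\kappa K},\qquad \log\omega=\log\frac{2K\sqrt\kappa}{\pi}+\frac K\pi\big[(1+\kappa^2)K'-2E'\big]. \tag{5}
$$

We define two loads,

$$
\alpha_L(\rho)=\log\frac{e\,\omega\sqrt{1-\rho^2}}{2},\qquad \alpha_0(\rho)=-\frac12\log(1-\rho^2). \tag{6}
$$

**Theorem.** *Fix $0<\rho<1$ and $\alpha>0$.*

*(i) If $\alpha<\alpha_L(\rho)$, then for every sequence of linear smoothers there is a dimension-independent link $g\in C^\infty[-1,1]$ for which $\hat f(x)$ does not converge in probability to $g(\rho)$. Here the labels are noiseless, $w$ is uniform on $\{\langle w,x\rangle=\rho\}$, and the weights may depend on $\rho$.*

*(ii) If $\alpha>\alpha_L(\rho)$, there are signed kernels for which the NW estimator (1) succeeds up to overlap $\rho$. They depend only on $d,\alpha,\rho$, the test point, and one random direction drawn independently of the data. The conclusion persists if independent centered noise of bounded variance is added to the labels.*

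Every smooth link is a multiple of an element of $\mathcal G$, so (i) rules out (4). Two further statements place $\alpha_L$ between positive kernels and unrestricted prediction.

**Proposition.** *Fix $0<\rho<1$ and $\alpha>0$, and let the labels be noiseless.*

*(i) There is $c>0$ such that any linear smoother that succeeds up to overlap $\rho$ has $\sum_\mu|h_\mu|\ge e^{cd}$ with probability tending to one. In particular, no NW estimator with a non-negative kernel succeeds.*

*(ii) Some predictor, not necessarily linear, succeeds up to overlap $\rho$ if $\alpha>\alpha_0(\rho)$. None does if $\alpha<\alpha_0(\rho)$.*

We show in Section III that $\alpha_L>\alpha_0$ on all of $(0,1)$. Expanding (5), as in Appendix A, gives

$$
\alpha_L(\rho)=\rho^2\log\frac2\rho+o(\rho^2)\quad(\rho\downarrow0),\qquad \alpha_L(\rho)-\alpha_0(\rho)\to\log\frac{2e}{\pi}\quad(\rho\uparrow1). \tag{7}
$$

Thus the ratio of the two loads diverges at small overlap. Some values are:

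| $\rho$ | 0.101 | 0.204 | 0.384 | 0.602 | 0.729 |
|---|---|---|---|---|---|
| $\alpha_0$ | 0.005 | 0.021 | 0.080 | 0.225 | 0.379 |
| $\alpha_L$ | 0.030 | 0.098 | 0.267 | 0.552 | 0.781 |

At the load $\alpha=0.1$ simulated in [1], linear smoothers can be made consistent up to overlap about $0.21$, and nonlinear predictors up to about $0.43$.

Throughout, $m=(d-3)/2$ and $s=\sqrt{1-\rho^2}$. The constants $c,C>0$ do not depend on $d$. We write $\hat\nu(\xi)=\int e^{i\xi q}\nu(dq)$, and define $\check g$ by $g(q)=\int\check g(\xi)e^{i\xi q}d\xi$.

## III. An extremal potential

A linear smoother integrates the link against the signed measure $\sum_\mu h_\mu\delta_{\langle w,x_\mu\rangle}$. The Fourier transform of this measure has exponential type at most one, and should resemble $e^{i\rho\xi}$ near the origin. We will see that the sample size acts like a constraint that the transform decay as $|\xi|^{-m}$ beyond a certain frequency. Here we find the best compromise between these demands.

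We first fix some language. Let $V$ be analytic in the upper half-plane and bounded and continuous on its closure, with $V(-\bar z)=-\overline{V(z)}$ and $V\to-i\tau$ at infinity. We call $v(z)=\operatorname{Re}\int_0^zV$, extended by $v(\bar z)=v(z)$, a *potential* of *type* $\tau$ and *density* $\psi(t)=-\operatorname{Im}V(t)$. It is even and Lipschitz, satisfies $v(z)\le(\tau+o(1))|z|$ at infinity, and has Laplacian $2\psi(t)\,dt$ supported on the real line. If $\psi\ge0$, then

$$
v(z)=\frac1\pi\int_0^\infty\log\Big|1-\frac{z^2}{t^2}\Big|\,\psi(t)\,dt. \tag{8}
$$

Indeed, the right side minus the left is harmonic, even, zero at the origin, and at most $C|z|$, so it vanishes.

Now put $b=2K/\pi>1$ and $a=\kappa b$, and let

$$
H(z)=-i\int_0^z\frac{t^2-ab\rho}{\sqrt{(t^2-a^2)(t^2-b^2)}}\,dt,
$$

where the root behaves as $t^2$ at infinity in the upper half-plane. With $Q(t)=|(t^2-a^2)(t^2-b^2)|^{1/2}$, Appendix A shows that

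$$
\int_0^a\frac{t^2-ab\rho}{Q}dt=0,\qquad\int_a^b\frac{t^2-ab\rho}{Q}dt=1,\qquad\int_a^b\frac{t^2-ab\rho}{Q}\log t\,dt=\log\omega. \tag{9}
$$

In particular $a<\omega<b$, and $H$ has the following boundary values:

- On $(0,a)$, $\operatorname{Re}H=0$ and $\operatorname{Im}H\le0$, with $H'(0)=-i\rho$.
- On $(a,b)$, $H$ is real and decreases from $0$ to $-1$.
- On $(b,\infty)$, $\operatorname{Re}H=-1$ and $\operatorname{Im}H\le0$.

At infinity, $H(z)=-iz-1+O(1/z)$.

Let $u$ be the potential with $V=H/z$. It has type one and non-negative density, equal to $\rho+O(t^2)$ near zero. It is harmonic off the real set $\Sigma=\{|t|\le a\}\cup\{|t|\ge b\}$, and $u(z)=|\operatorname{Im}z|-\log|z|+O(1)$ at infinity. From $tu'(t)=\operatorname{Re}H(t)$ and (9), we have $u\le0$ on $\mathbb R$ and

$$
u(t)=\log\min\{1,\omega/|t|\}\qquad(t\in\Sigma). \tag{10}
$$

This potential is extremal in the following sense. For any complex measure $\nu$ on $[-1,1]$,

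$$
|\hat\nu(mt)|\le\min\{1,(\omega/|t|)^m\}\ \text{ on }\mathbb R\quad\Longrightarrow\quad|\hat\nu(mz)|\le e^{mu(z)}\ \text{ on }\mathbb C. \tag{11}
$$

To see this, note that $\hat\nu(mz)(z+i)^me^{imz}$ grows at most polynomially in the upper half-plane and is bounded on $\mathbb R$. By Phragmén–Lindelöf it is bounded, and the lower half-plane is similar. Hence $\log|\hat\nu(mz)|-mu(z)$ is bounded above. It is subharmonic off $\Sigma$ and non-positive on $\Sigma$, so the extended maximum principle gives (11).

We will also need to compare $u$ with the potential $u_0$ given by $V=H_0/z$, where $H_0(z)=\sqrt{1-z^2/b^2}-1$. This has type $1/b$ and non-negative density supported on $|t|\ge b$. For $t\ge b$ it equals $\log(2b/et)$, and for some $c_0>0$ it satisfies $u_0(t)\le-2c_0\log(1+t^2)$ on $\mathbb R$. Appendix A gives the two inequalities

$$
b(t^2-ab\rho)\ge t\sqrt{t^2-a^2}\quad(t\ge a),\qquad b(1-\rho^2)\ge1. \tag{12}
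$$

The first says that $|H'|\ge|H_0'|$ on $(a,\infty)$. Integrating from $b$, where $H=H_0=-1$, gives $H\ge H_0$ on $(a,b)$ and $-\operatorname{Im}H\ge-\operatorname{Im}H_0$ on $(b,\infty)$. On $(0,a)$ we have $\operatorname{Re}H=0>H_0$. We conclude that

$$
u-u_0\ \text{ has non-negative density, is non-decreasing on }[0,b],\text{ and is a positive constant on }[b,\infty). \tag{13}
$$

In particular $\omega>2b/e\ge2/(es^2)$, which is the inequality $\alpha_L>\alpha_0$.

## IV. Linear smoothers below the threshold

We now prove part (i) of the Theorem. The plan is to split a smooth bump at $\rho$ into two pieces: one that is very small, and one that the training set cannot detect.

Write $w=\rho x+sw'$, with $w'$ uniform on the unit sphere of $x^\perp$, and $x_\mu=t_\mu x+y_\mu$ with $y_\mu\perp x$. A cap of $\mathbb S^{d-1}$ at overlap $t\ge0$ has measure at most $(1-t^2)^{(d-1)/2}$. Hence there is $\bar t<1$ such that $\max_\mu|t_\mu|\le\bar t$ with probability at least $1-e^{-cd}$. On this event, the same bound applied to $w'$ shows that for each fixed $r>\rho\bar t$,

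$$
\max_\mu\mathbb P_{w}\big(\langle w,x_\mu\rangle\ge r\big)\le e^{-cd}. \tag{14}
$$

We also use the Funk–Hecke formula: for a spherical harmonic $Y$ of degree $j$, a unit vector $y'\perp x$ and $z>0$,

$$
\mathbb E_{w'}\,Y(w')e^{iz\langle w',y'\rangle}=i^j\,\Gamma(m+1)(2/z)^mJ_{m+j}(z)\,Y(y'), \tag{15}
$$

where the Bessel function satisfies $|J_{m+j}|\le1$. A sequence is called *negligible* if it is $O(d^{-j})$ for every $j$.

Write $\hat f[g]$ for the prediction (3) when the link is $g$. Suppose, for a contradiction, that $\alpha<\alpha_L(\rho)$ and that $\hat f[g]\to g(\rho)$ in probability for every smooth $g$. Realize all dimensions on one probability space. The maps $g\mapsto\hat f[g]$ are then continuous, linear and pointwise bounded from the Fréchet space $C^\infty[-1,1]$ to the space of random variables with convergence in probability. By the Banach–Steinhaus theorem [15, Theorem 2.6] they are equicontinuous, so

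$$
g_d\to0\text{ in }C^\infty\quad\Longrightarrow\quad\hat f[g_d]\to0\text{ in probability}. \tag{16}
$$

**The weights are not too large.** We claim that

$$
\epsilon_d\|h\|_2\to0\text{ in probability, for every negligible }\epsilon_d. \tag{17}
$$

With probability tending to one, $|y_\mu+y_\nu-y_{\mu'}-y_{\nu'}|\ge1/d$ whenever the multisets $\{\mu,\nu\}$ and $\{\mu',\nu'\}$ differ. Indeed, given the other points, a violation confines one $y_\mu$ to a ball of radius $1/d$. It therefore confines $x_\mu$ to two sets of diameter $O(d^{-1/2})$, which has probability $(C/d)^{(d-1)/2}=o(n^{-4})$.

On this event, let $Z=\sum_\mu h_\mu e^{id^3\langle w,x_\mu\rangle}$. By (15) with $j=0$, every off-diagonal average in $\mathbb E_w|Z|^2$ and $\mathbb E_w|Z|^4$ has modulus at most $(sd)^{-m}=o(n^{-4})$. Using $\|h\|_1^2\le n\|h\|_2^2$, we obtain

$$
\mathbb E_w|Z|^2=(1+o(1))\|h\|_2^2,\qquad\mathbb E_w|Z|^4\le(2+o(1))\|h\|_2^4 .
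$$

By the Paley–Zygmund inequality, $|Z|\ge\|h\|_2/3$ with conditional probability at least $1/4$. But $\epsilon_de^{id^3q}\to0$ in $C^\infty$, so (16) gives $\epsilon_dZ\to0$. This proves (17).

**Splitting a bump.** By continuity, we can choose $r\in(\rho\bar t,\rho)$ with

$$
\alpha<\log\big(e\,s\,\omega(r)/2\big).
$$

Let $u$ be the potential for the parameter $r$, and set $\Omega=m\omega(r)$ and $W(\xi)=\min\{1,(\Omega/|\xi|)^m\}$. Fix $g\in C_c^\infty((r,1))$ with $g(\rho)=1$, and let $r'>r$ be the left end of its support. We claim that there is a negligible $\epsilon_d$ such that, for all complex measures $\nu$ on $[-1,1]$,

$$
\Big|\int g\,d\nu\Big|\le\epsilon_d\,\sup_{\xi\in\mathbb R}\frac{|\hat\nu(\xi)|}{W(\xi)}. \tag{18}
$$

Suppose the supremum is one. Since $u$ vanishes on the real line near zero and has density $r$ at zero, $u(z)\le r'|\operatorname{Im}z|$ on some disk $|z|\le\delta$. By (11), $|\hat\nu(\xi)|\le e^{r'|\operatorname{Im}\xi|}$ for $|\xi|\le\delta m$. In the closed lower half-plane, $|\check g(\xi)|\le C_j(1+|\xi|)^{-j}e^{-r'|\operatorname{Im}\xi|}$ for every $j$. In $\int g\,d\nu=\int\check g\hat\nu\,d\xi$, replace the segment $[-\delta m,\delta m]$ by the lower semicircle. The integral is then $O(m^{1-j})$, which proves (18).

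Apply the Hahn–Banach theorem to the subspace of $C_0(\mathbb R)$ formed by those $\hat\nu/W$ that vanish at infinity. It gives a complex measure $\vartheta$ of total variation at most $\epsilon_d$ with $\int g\,d\nu=\int(\hat\nu/W)\,d\vartheta$ on that subspace. Set

$$
g_1(q)=\operatorname{Re}\int_{|\xi|\le\Omega}e^{i\xi q}\vartheta(d\xi),\qquad g_2=g-g_1.
$$

Then $|g_1^{(j)}|\le\Omega^j\epsilon_d$, so $\hat f[g_1]\to0$ by (16). Moreover, for real $\nu$ with $\hat\nu=o(|\xi|^{-m})$,

$$
\Big|\int g_2\,d\nu\Big|\le\epsilon_d\sup_\xi\,(|\xi|/\Omega)^m|\hat\nu(\xi)|. \tag{19}
$$

**The second piece is undetectable.** Let $x'=tx+\sqrt{1-t^2}\,y'$ be uniform on the sphere. Take real functions $\chi(w')$ and $\tilde\chi(x')$ of unit $L^2$ norm, and define $\nu$ by $\int F\,d\nu=\mathbb E[\chi\tilde\chi\,F(\langle w,x'\rangle)]$. The density of $t$ is $c_d(1-t^2)^m$, with $c_d=O(\sqrt d)$. It exactly cancels the power of $1-t^2$ produced by (15). Writing $\chi_j$ for the harmonic components of $\chi$, the Cauchy–Schwarz inequality gives

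$$
|\hat\nu(\xi)|^2\le c_d\,\Gamma(m+1)^2\Big(\frac{2}{s|\xi|}\Big)^{2m}\int_{-1}^1\sum_j\|\chi_j\|^2J_{m+j}^2\big(s|\xi|\sqrt{1-t^2}\big)\,dt. \tag{20}
$$

The integral is at most $2$, and tends to zero as $|\xi|\to\infty$ by dominated convergence. So (19) applies.

Regard $\Phi_\mu=g_2(\langle w,x_\mu\rangle)$ as independent random vectors in $L^2(w')$, with second-moment operator $\mathcal S$. Taking the supremum over $\chi,\tilde\chi$ and using Stirling's formula, we get

$$
n\|\mathcal S\|\le e^{\alpha d+o(d)}\Big(\frac{2}{e\,s\,\omega(r)}\Big)^d\le e^{-cd}.
$$

Also $\mathbb E\max_\mu\|\Phi_\mu\|^2$ is negligible, by (14) and $|g_1|\le\epsilon_d$.

We now use Rudelson's inequality [16], in the form of [17, Theorem 5.48]. For independent vectors with common second moment $\mathcal S$, the operator $\Phi:h\mapsto\sum_\mu h_\mu\Phi_\mu$ satisfies

$$
\mathbb E\|\Phi\|^2\le2n\|\mathcal S\|+C\log n\ \mathbb E\max_\mu\|\Phi_\mu\|^2 . \tag{21}
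$$

The constant is absolute, so the bound extends to $L^2(w')$ by finite-rank projection. The right side of (21) is negligible. By Markov's inequality, $\|\Phi\|$ is at most a negligible sequence with probability tending to one.

Since $\mathbb E_w\hat f[g_2]^2\le\|\Phi\|^2\|h\|_2^2$, (17) gives $\hat f[g_2]\to0$ in probability. Therefore $\hat f[g]\to0$, although $g(\rho)=1$. This contradiction proves part (i).

## V. Direct smoothing above the threshold

We turn to part (ii). By continuity of $\alpha_L$, it suffices to assume $\alpha>\alpha_L(\rho)$ and prove success up to any fixed overlap $\rho_0<\rho$. The kernel must work for all these overlaps at once, so saturating (11) in one direction is not enough. We will instead divide $u$ between the direction of $x$ and the directions transverse to it.

Fix a small $\epsilon>0$. Constants may depend on $\epsilon$ unless we say otherwise.

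**Splitting the potential.** By (12), $\lambda=\rho^2/(1-1/b)$ lies in $(0,1]$. For small $\delta>0$, let $p$ be the potential of type zero with

$$
V(z)=(1-\lambda)\rho\big(z/\delta-\sqrt{z^2/\delta^2-1}\big).
$$

Its density is the semicircle $(1-\lambda)\rho\sqrt{(1-t^2/\delta^2)_+}$. On $\mathbb R$, $p$ is non-negative and non-decreasing in $|t|$. Choose $\delta$ so small that this density is at most $1-\lambda$ times that of $u$, and that $p(t)\le\epsilon+c_0\epsilon\log(1+t^2)$. The latter is possible by (8). Define

$$
v_A=\lambda(u-u_0)+p+\epsilon u_0,\qquad v_B=(1-\lambda)u+\lambda u_0-p+\epsilon u_0 . \tag{22}
$$

By (13) and the choice of $\delta$, both have non-negative density. Their types are $\rho^2+\epsilon/b$ and $s^2+\epsilon/b$.

The term $p$ moves all the density at the origin to $v_A$, whose density there is $\rho$. The function $V$ belonging to $v_B$ vanishes at zero and is analytic there, so it is $O(|z|)$ throughout the half-plane. Hence $v_B$ has density $O(|t|)$ and is a Lipschitz function of $z^2$.

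Let $C_A=\lambda(u-u_0)(b)$. The functions $u(t)+\log t$ and $u_0(t)+\log t$ are non-decreasing on $t>0$ and constant for $t\ge b$. Together with (13) and $u\le0$, this gives, for real arguments,

$$
\begin{aligned}
v_A(t)&\le C_A+\epsilon-c_0\epsilon\log(1+t^2),\\
v_B(t)+\log|t|&\le\log\omega-C_A-c_0\epsilon\log(1+t^2),\\
v_A(t')+v_B(t)&\le-c_0\epsilon\log(1+t^2)\qquad\text{if }|t'|\le|t|.
\end{aligned} \tag{23}
$$

The first two bounds will control the variance, and the third the bias.

**From potentials to entire functions.** Let $v$ be a potential of positive type with $0\le\psi(t)\le Lt^{j-1}$ for $t>0$, where $j$ is $1$ or $2$. Let $t(\sigma)$ be the least $t$ with $\frac m\pi\int_0^t\psi\ge\sigma$. We claim that for all complex $z$,

$$
\prod_{l\ge1}\Big|1-\frac{z^2}{t(l)^2}\Big|\le e\,(1+2Lm|z|^j)\,e^{mv(z)}. \tag{24}
$$

By (8), $F(\sigma)=\log|1-z^2/t(\sigma)^2|$ has integral $mv(z)$ over $\sigma>0$. Since $|1-z^2/t^2|$ is convex in $1/t^2$, $F$ is first non-increasing and then non-decreasing. Comparing each $F(l)$ with the integral over an adjacent unit interval gives $\sum_lF(l)\le mv(z)-\int_IF$, where $I$ is the unit interval containing the turning point. If there is no turning point, the last term is absent.

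Now $-F\le\log\big(1+|z|^j/\big|t^j-|z|^j\big|\big)$. For $\sigma$ uniform on $I$, the variable $t(\sigma)^j$ has density at most $Lm$. Therefore

$$
-\int_IF\le2Lm\int_0^{1/(2Lm)}\log(1+|z|^j/t)\,dt\le1+\log(1+2Lm|z|^j),
$$

which proves (24). We note also that $mt(l)\ge\pi l/\sup\psi$, and that $mt(l)\to\pi l/\psi(0)\in(0,\infty]$ as $m\to\infty$.

Choose a trigonometric polynomial $\phi\ge0$ of period $2$ and some degree $N$, with

$$
\int_{-1}^1\phi=1,\qquad\phi(\pm1)=0,\qquad\int_{-1}^1(1-t)\phi(t)\,dt\le\epsilon .
$$

For example, approximate a bump just to the left of $1$ by a trigonometric polynomial, square it, multiply by $1+\cos\pi t$, and normalize. The transform of $\phi$ on $[-1,1]$ has the form $\sin\zeta\sum_{|l|\le N}\phi_l/(\zeta-\pi l)$, and $\phi(1)=0$ means that $\sum_l\phi_l=0$. Consequently,

$$
\hat\phi(\zeta)=P(\zeta)\prod_{l>N}\Big(1-\frac{\zeta^2}{\pi^2l^2}\Big)
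$$

for a polynomial $P$ of degree at most $2N-1$.

Put $\gamma=(1+\epsilon/(\rho s)^2)^{-1}$, let $t_A,t_B$ be the quantile functions of $v_A,v_B$, and define

$$
A(\zeta)=P(\gamma\zeta)\prod_{l>N}\Big(1-\frac{\gamma^2\zeta^2}{m^2\rho^2t_A(l)^2}\Big),\qquad B(R)=\prod_{l\ge1}\Big(1-\frac{\gamma^2R^2}{m^2s^2t_B(l)^2}\Big).
$$

By dominated convergence, $A(\zeta)\to\hat\phi(\gamma\zeta)$ and $B\to1$ locally uniformly. Moreover, $|A|\le CM_A$ and $|B|\le CM_B$ on $\mathbb C$, where

$$
M_A(\zeta)=e^{mv_A(\gamma\zeta/m\rho)},\qquad M_B(R)=(1+|R|^2/m)\,e^{mv_B(\gamma R/ms)}. \tag{25}
$$

For $B$ this is (24) with $j=2$. For $A$, use (24) with $j=1$. Outside a fixed disk, replacing the first $N$ factors by $P$ gains a factor $O(1/|\zeta|)$, which cancels the prefactor in (24). Inside the disk, $A$ is bounded and $M_A\ge c$.

**The kernel and its variance.** By the choice of $\gamma$, the exponential types of $A$ and $B$ are less than $\rho$ and $s$. By (23) and (25), $A\in L^2(\mathbb R)$ and $B(|\cdot|)\in L^2(\mathbb R^{d-2})$ for large $d$. The Paley–Wiener theorem then shows that:

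- $A$ is the Fourier transform of a real function $k_\parallel$ supported in $[-\rho,\rho]$;
- $B(|\cdot|)$ is the Fourier transform of a real radial function $k_\perp$ on $\mathbb R^{d-2}$, supported in the ball of radius $s$.

For the second statement we use that $B$ is even and bounded on $\mathbb R$, and that $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$ for complex vectors $\zeta$.

Draw a uniform unit vector $x_0\perp x$. Write a point of the sphere as $x'=tx+t_0x_0+y$, now with $y\perp x,x_0$. Our kernel is

$$
k(x,x')=\tfrac12|\mathbb S^{d-1}|\,|t_0|\,k_\parallel(t)\,k_\perp(y). \tag{26}
$$

Below, expectations are over $x'$ with $x_0$ fixed. Surface measure on each hemisphere is $dt\,dy/|t_0|$. Since $\rho^2+s^2=1$, the product $k_\parallel k_\perp$ is supported in the unit ball. Hence $\mathbb Ek=A(0)B(0)=1$, and Plancherel's theorem gives

$$
\mathbb Ek^2\le\frac{|\mathbb S^{d-1}||\mathbb S^{d-3}|}{2(2\pi)^{d-1}}\int_{\mathbb R}|A|^2d\zeta\int_0^\infty B^2R^{2m}dR .
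$$

The prefactor is $e^{o(d)}(e/d)^d$. By (23), the product of the two integrals is at most $e^{o(d)}(ms\omega e^\epsilon/\gamma)^{d}$. Thus

$$
\mathbb Ek^2\le\exp\big\{d\,[\alpha_L(\rho)+\epsilon-\log\gamma+o(1)]\big\}=o(n) \tag{27}
$$

when $\epsilon$ is small enough. By Chebyshev's inequality, the NW estimator differs from $\mathbb E[k\,g(\langle w,x'\rangle)]$ by a term tending to zero in probability. This holds uniformly in $g\in\mathcal G$, $w$ and $x_0$, with or without label noise.

**The bias.** Write $w=\rho'x+\eta x_0+w_\perp$ with $|\rho'|\le\rho_0$. For fixed $\eta_0$, we have $|\eta|\le\eta_0/\sqrt d$ with probability at least $1-2/\eta_0^2$. On this event, $|w_\perp|\ge s$ for large $d$. We will show that $U(\xi)=\mathbb E[k\,e^{i\xi\langle w,x'\rangle}]$ is bounded on $\mathbb R$ and converges locally uniformly to $\hat\phi(\gamma\rho'\xi)$, uniformly over all such $w$ and $x_0$.

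For large frequencies, we average over the direction of $y$ using (15) in one dimension less, with $m'=(d-4)/2$. The vector $y$ is uniform in the unit ball of $\mathbb R^{d-2}$, so $\mathbb E|y|^{-2m'}=(d-2)/2$. By Cauchy–Schwarz,

$$
|U(\xi)|\le\sqrt{d\,\mathbb Ek^2}\,\big(2m'/s|\xi|\big)^{m'} .
$$

This is at most one for $|\xi|>Tm$, where $T$ is a large constant.

Now let $|\xi|\le Tm$. Summing over the two signs of $t_0$ produces the factor $\cos(\xi\eta\sqrt{1-t^2-|y|^2})$. Expanding it gives

$$
U(\xi)=\sum_{l\ge0}\frac{(-\xi^2\eta^2)^l}{(2l)!}\,(1+\partial_\zeta^2+\Delta)^l\big[A(\zeta)B(R)\big]\Big|_{\zeta=\xi\rho',\ R=|\xi||w_\perp|}, \tag{28}
$$

where $\Delta$ is the Laplacian of $\mathbb R^{d-2}$ acting on the radial function $B$.

The function $\log M_A$ is $C$-Lipschitz, so Cauchy's estimate on a circle of radius $j$ gives $|A^{(j)}|\le C^{j+1}M_A$. Write $B(R)=\mathcal B(R^2)$. The function $\log M_B$ is $(C/m)$-Lipschitz in $R^2$, so a circle of radius $jm$ gives $|\mathcal B^{(j)}(R^2)|\le C^{j+1}m^{-j}M_B(R)$. By induction on $j$,

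$$
\Delta^jB=4^j\sum_{l=0}^j\binom jl\frac{\Gamma(j+d/2-1)}{\Gamma(l+d/2-1)}R^{2l}\mathcal B^{(j+l)}(R^2).
$$

It follows that $|\Delta^jB|\le C^{j+1}(1+j/m)^jM_B$ for $R\le Tm$. The $l$-th term of (28) is therefore at most

$$
C^{l+1}(1+l/m)^l\,\frac{(\xi\eta)^{2l}}{(2l)!}\,M_AM_B .
$$

Because $|\rho'|/\rho\le1\le|w_\perp|/s$, the last line of (23) gives $M_AM_B\le Ce^{-c\xi^2/m}$. We sum the series using $(1+l/m)^l\le2^l+(2l/m)^l$ and $l^l/(2l)!\le1/l!$, together with $|\xi\eta|\le Tm$. The result is

$$
|AB|\le Ce^{-c\xi^2/m},\qquad|U(\xi)-AB|\le Ce^{-c\xi^2/m}\big(e^{C|\xi\eta|}-1\big), \tag{29}
$$

with $A$ and $B$ evaluated as in (28). For $|\eta|\le\eta_0/\sqrt d$, both bounds are uniformly bounded in $\xi$ and $d$, and the second tends to zero for bounded $\xi$. This proves the two claims about $U$.

Finally, extend $g\in\mathcal G$ to a 1-Lipschitz function supported in $[-2,2]$. Then $\int(1+\xi^2)|\check g|^2\le C$, so the functions $\check g$ are bounded in $L^1$ and have uniformly small tails. Hence, uniformly in $g$,

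$$
\mathbb E[k\,g(\langle w,x'\rangle)]=\int\check g\,U\,d\xi=\int_{-1}^1\phi(t)\,g(\gamma t\rho')\,dt+o(1).
$$

The last integral is within $\epsilon+1-\gamma\le C_1\epsilon$ of $g(\rho')$, where $C_1$ depends only on $\rho$. Since $\eta_0$ is arbitrary, (4) holds up to overlap $\rho_0$ with tolerance $2C_1\epsilon$. Letting $\epsilon$ tend to zero sufficiently slowly with $d$ proves part (ii).

## VI. Positive kernels and nonlinear predictors

It remains to prove the Proposition. For part (i), draw $w$ as in Section IV. Choose $r\in(\rho\bar t,\rho)$ and let $g(q)=(q-r)_+$. By (14), $\mathbb E_w|\hat f(x)|\le\|h\|_1e^{-cd}$ with probability tending to one. On the event $\|h\|_1<e^{cd/2}$ the prediction therefore tends to zero, whereas $g(\rho)>0$. Success forces this event to have vanishing probability. For a non-negative kernel, $\|h\|_1=1$.

For part (ii), first let $\alpha<\alpha_0(\rho)$. By the cap bound there is $r\in(0,\rho)$ such that all $\langle w,x_\mu\rangle\le r$ with probability tending to one. The links $0$ and $(q-r)_+$ then give the same labels but differ at $\rho$, so no predictor succeeds.

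Now let $\alpha>\alpha_0(\rho)$. Consider all pairs $(\hat w,\hat g)$ with $\hat g\in\mathcal G$ and $|\langle\hat w,x\rangle|\le\rho$ that fit the labels exactly. Predict the largest value of $\hat g(\langle\hat w,x\rangle)$ over this compact set.

The projection of an input onto a fixed plane has density $\frac{d-2}{2\pi}(1-|y|^2)^{(d-4)/2}$. So the probability that no projection falls within $\epsilon$ of a given point of norm at most $\rho$ is doubly exponentially small in $d$. A union bound over a net of size $e^{O(d)}$ then shows that the following holds with probability tending to one. For all unit vectors $w,\hat w$ and all $|t|\le\rho$, some input satisfies

$$
|\langle w,x_\mu\rangle-t|\le\epsilon,\qquad|\langle\hat w,x_\mu\rangle-\theta t|\le\epsilon,\qquad\text{where }\theta=\langle w,\hat w\rangle .
$$

Exchanging the roles of the two vectors, every fitting pair obeys

$$
|g(t)-\hat g(\theta t)|\le2\epsilon,\qquad|\hat g(t)-g(\theta t)|\le2\epsilon\qquad(|t|\le\rho).
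$$

If $|\theta|\ge1-\delta$, then $|\hat w-\theta w|\le\sqrt{2\delta}$, and the prediction error is at most $2\epsilon+\sqrt{2\delta}$. Otherwise, iterating the two inequalities $j$ times shows that on $[-\rho,\rho]$ each of $g,\hat g$ is within $4j\epsilon+(1-\delta)^{2j}$ of its value at zero. Those two values differ by at most $2\epsilon$. Choosing first $\delta$, then $j$, then $\epsilon$ makes the error arbitrarily small in both cases.

## VII. Conclusions

For noiseless labels and a test point of fixed overlap $\rho$, there are three phases. Below $\alpha_0$ the data do not determine the target at the test point. Between $\alpha_0$ and $\alpha_L$ they do, but no linear smoother recovers it for all smooth links. Above $\alpha_L$, direct kernel smoothing suffices.

This bears on the comparison between direct and inverse methods raised in [1,4]. For the present task, inverting a kernel matrix cannot lower the threshold. The obstruction for ordinary NW smoothing is positivity, and removing the bias requires weights whose absolute sum is exponentially large.

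Several questions remain. Our result concerns convergence in probability at overlaps of order one, as in the pointwise asymptotic of [1]; such overlaps are rare for a randomly drawn test point. We have not treated the critical load or finite-size corrections. The kernel (26) uses a random direction, and we do not know whether a deterministic function of $\langle x,x'\rangle$ alone can attain $\alpha_L$. It would also be interesting to find the smallest error achievable below $\alpha_L$, and the corresponding threshold for multi-index targets.

## Appendix A: Elliptic integrals

Let $D(\theta)=\sqrt{1-\kappa^2\sin^2\theta}$. From (5),

$$
\frac{b\rho}{\kappa}=\frac2\pi\int_0^{\pi/2}\frac{\sin^2\theta}{D}\,d\theta,\qquad b\Big(1-\frac\rho\kappa\Big)=\frac2\pi\int_0^{\pi/2}\frac{\cos^2\theta}{D}\,d\theta. \tag{A1}
$$

Thus $\rho/\kappa$ is the mean of $\sin^2\theta$ under the weight $1/D$. This mean increases from $1/2$ to $1$ with $\kappa$, so $\kappa\mapsto\rho$ is a continuous increasing bijection of $(0,1)$.

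The substitution $t=a\sin\theta$ turns (A1) into the first identity in (9). The second follows from the standard integrals

$$
\int_a^b\frac{dt}Q=\frac{K'}b,\qquad\int_a^b\frac{t^2dt}Q=bE',
$$

together with $ab\rho=b^2(1-E/K)$ and Legendre's relation $EK'+E'K-KK'=\pi/2$.

For the third, let $\ell(t)=\log(t/\sqrt{ab})$. The map $t\mapsto ab/t$ preserves $dt/Q$ on $(a,b)$ and reverses the sign of $\ell$, so $\int_a^b\ell\,dt/Q=0$. Since $(Q/t)'=(a^2b^2/t^2-t^2)/Q$, the same symmetry and an integration by parts give

$$
2\int_a^b\frac{t^2\ell}Q\,dt=-\int_a^b\Big(\frac Qt\Big)'\ell\,dt=\int_a^b\frac{Q}{t^2}\,dt=\int_a^b\frac{a^2+b^2-2t^2}Q\,dt=b\big[(1+\kappa^2)K'-2E'\big].
$$

Adding $\log\sqrt{ab}$ to half of this gives $\log\omega$ as defined in (5).

We next prove (12). Both quantities in (A1) are at least $1/2$. Hence, for $t\ge a$,

$$
b(t^2-ab\rho)=b\Big(1-\frac\rho\kappa\Big)t^2+\frac{b\rho}\kappa(t^2-a^2)\ge t\sqrt{t^2-a^2}.
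$$

Expanding in powers of $\kappa$ shows that the averages of $1/|1-\kappa e^{i\theta}|$ and $\cos\theta/|1-\kappa e^{i\theta}|$ over the circle are $b$ and $b\rho$. Therefore

$$
b(1-\rho^2)=\frac1{2\pi}\int_0^{2\pi}\Big|\frac{(1-\rho e^{i\theta})^2}{1-\kappa e^{i\theta}}\Big|\,d\theta\ge1,
$$

by the mean value inequality for the analytic function $(1-\rho z)^2/(1-\kappa z)$.

Finally, we derive (7). As $\kappa\downarrow0$, with $\Lambda=\log(4/\kappa)$, we have $\rho=\kappa/2+O(\kappa^3)$ and $b=1+\kappa^2/4+O(\kappa^4)$, while

$$
(1+\kappa^2)K'-2E'=\Lambda-2+\tfrac14\kappa^2(\Lambda+1)+O(\kappa^4\Lambda).
$$

Substitution gives $\alpha_L=\kappa^2\Lambda/4+O(\kappa^4\Lambda)$. As $\kappa\uparrow1$, we have $K(1-\rho)\to1$ and $\omega/b\to1$, so $\omega(1-\rho^2)\to4/\pi$.

## Appendix B: Table of notation

| Quantity | This note | Ref. [1] |
|---|---|---|
| radius of the sphere | $1$ | $\sqrt d$ |
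| number of samples | $n=\lceil e^{\alpha d}\rceil$ | $n=e^{\alpha d}$ |
| overlap of the test point | $\langle w,x\rangle$ | $\langle w,x\rangle/d$ |
| kernel | signed, Eq. (26) | $e^{\beta\langle x,x_\mu\rangle}$ |
| factor re-scaling the argument | distributed as $\gamma t$ with $t\sim\phi$; tends to $1$ | $r_*<1$ |
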